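# A Short Proof of the Singular Value Limits for Randomly Compressed Signal-plus-Noise Matrices

Claude

*Autonomous unpublished manuscript*

***Abstract*—Asendorf and Nadakuditi stated an equation for the limits of the leading singular values of a low-rank-plus-noise matrix compressed by a Gaussian or unitary matrix. We prove it from Sylvester's law of inertia and one averaged rank-one identity, using resolvents only at real points. The dimensions grow together, the signal has fixed rank and independent isotropic directions, and the compressed noise has a limiting spectrum with no outliers above it. The noise is otherwise arbitrary. For white noise, the same identity yields closed-form limits and the authors' cubic equation. The cubic holds for the averaged Stieltjes transform, rather than the conditional one for which it was printed.**

## I. Introduction

A data matrix that contains $r$ signals in additive noise can be written as

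$$\widetilde X=U\Theta V^H+X,\qquad \Theta=\operatorname{diag}(\theta_1,\dots,\theta_r). \tag{1}$$

Here $X$ is a real or complex $n\times N$ noise matrix, the columns of $U$ and $V$ are the signal directions, and $\theta_1\ge\dots\ge\theta_r>0$ are fixed. To lower the cost of an SVD, one chooses an $n\times m$ matrix $P$ with $m<n$ and forms

$$Y=P^H\widetilde X=P^HU\Theta V^H+M,\qquad M=P^HX. \tag{2}$$

We treat two choices. The Gaussian matrix $P=G$ has independent $\mathcal{CN}(0,1/m)$ entries; real Gaussian entries are also allowed when $X$ is real. The unitary matrix $P=Q$ is any matrix with $Q^HQ=I_m$.

Asendorf and Nadakuditi [1, Theorem II.1] characterize the limits of the top $r$ singular values of $Y$, but print no proof. (We recall that the thesis [2] treats this model by the method of [3]; we could not consult it.) A proof has two tasks.

The first is to pass from the noise resolvent to the singular values. Benaych-Georges and Nadakuditi [3] do this without compression. They use a determinant, uniform convergence of analytic functions, a continuity lemma for zeros, and an approximation argument for repeated $\theta_i$. Knowles and Yin [4] and Huang [5] instead count eigenvalues as a real spectral parameter moves. Shmalo [6] carries that count over to rectangular matrices of growing rank, given a resolvent limit that is uniform on intervals.

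The second task is to find the resolvent limit. For $P=G$, the compressed signal and the compressed noise are dependent, and the scalar formula of [3], [6] applied to $M$ gives the wrong answer. The limit in [1] is expressed through a conditional spectral law, a kind of law described by free subordination [7] and computed by the polynomial method [8]. The closest proved result that we know is by Yang, Liu, Dobriban and Woodruff [9], who use anisotropic local laws. They require noise with independent entries. They also cover deterministic directions in such noise, and singular vectors, which we do not.

Our main simplification is in the second task. We remove one rank-one term at a time, as in [10], [11], but keep the resulting weights in a form whose sum is known exactly. Every trace we need then becomes a polynomial in one scalar $w$, divided by the spectral parameter. The dependence between signal and noise contributes just a factor $1+w$. No local law or free probability is needed, and no fixed-point equation has to be solved or shown to be stable.

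For the first task, we take the block matrices of [3] and the counting idea of [4]–[6], in its Birman–Schwinger form [12]. This form needs convergence at only one real point at a time, and it treats repeated and critical $\theta_i$ like all others.

Section II states the theorem and compares it with the wording of [1]. Section III contains the proofs, and Section IV concludes.

## II. Main Results

Throughout, $n\to\infty$ with $n/N\to c_1\in[0,\infty)$ and $m/n\to c_2\in(0,1]$. A random vector or matrix is *standard* if its entries are independent, with mean zero, variance one, and eighth moments bounded by a fixed constant. The noise is *white* if $\sqrt N X$ is standard.

**Assumption II.1.** *For each $n$, the matrices $P,X,U,V$ are independent. The matrices $U$ and $V$ come from standard $n\times r$ and $N\times r$ matrices, either by Gram–Schmidt or by division by $\sqrt n$ and $\sqrt N$.*

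These are the two signal models of [3], under a weaker moment condition. They include uniformly distributed orthonormal directions.

**Assumption II.2.** *Almost surely, the empirical singular value distribution of $M$ converges weakly to a non-random compactly supported law $\mu_M$, and $\|M\|\to b:=\max\operatorname{supp}\mu_M$.*

This is Assumptions II.2 and II.4 of [1]. Put $R=PP^H$ and $S=XX^H$. The eigenvalue distribution of $R$ has a non-random almost sure limit $\mu_R$. This is assumed in [1] and is automatic: $\mu_R$ is a Marchenko–Pastur law [10] for $G$, and $(1-c_2)\delta_0+c_2\delta_1$ for $Q$.

**Definition II.1.** *Let $(x_j,e_j)$ and $(\lambda_k,f_k)$ be orthonormal systems of eigenpairs of $R$ and $R^{1/2}SR^{1/2}$. Their joint spectral law is*

$$\pi_n=\frac1n\sum_{j,k=1}^n|e_j^Hf_k|^2\,\delta_{(x_j,\lambda_k)}.$$

The marginals of $\pi_n$ are the eigenvalue distributions of $R$ and $RS$. The conditional law in [1] is the limiting law of $\lambda$ given $x$.

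**Theorem II.1.** *Let $P$ be $G$ or $Q$, and let Assumptions II.1 and II.2 hold.*

*(a) Almost surely, $\pi_n$ converges weakly to a non-random law $\pi$. Write*

$$g(z,x)=\int\frac{\pi(d\lambda\mid x)}{\lambda-z},\qquad g(z)=\int g(z,x)\,d\mu_R(x).$$

*For each $\sigma>b$, almost surely,*

$$\begin{aligned}
\tfrac1n\operatorname{tr}P(\sigma^2-MM^H)^{-1}P^H&\to\varphi_F(\sigma):=-\int x\,g(\sigma^2,x)\,d\mu_R(x),\\
\tfrac1N\operatorname{tr}(\sigma^2-M^HM)^{-1}&\to\varphi_H(\sigma):=-c_1g(\sigma^2)-\frac{c_1-1}{\sigma^2}.
\end{aligned}$$

*(b) The function $D(\sigma)=\sigma^2\varphi_F(\sigma)\varphi_H(\sigma)$ is continuous on $(b,\infty)$ and decreases strictly to zero. Set $\theta_{\rm crit}=D(b^+)^{-1/2}$, read as zero if $D(b^+)=\infty$. For $1\le i\le r$, we have $\sigma_i(Y)\to\rho_i$ almost surely. If $\theta_i>\theta_{\rm crit}$, then $\rho_i$ is the unique solution in $(b,\infty)$ of*

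$$\rho_i^2\,\varphi_F(\rho_i)\,\varphi_H(\rho_i)=\frac1{\theta_i^2}. \tag{3}$$

*Otherwise $\rho_i=b$.*

*(c) If $P=G$ and the noise is white, then for $z>b^2$ the value $g=g(z)$ satisfies*

$$-c_1z^2g^3+(1+c_1c_2-2c_1)zg^2+(1+c_1c_2+c_2z-c_1-c_2)g+c_2=0, \tag{4}$$

*and $g(z,x)=\big[(1-c_1-c_1zg)x-z\big]^{-1}$ for $\mu_R$-almost every $x$.*

Equation (3) is equation (3) of [1]. Equation (4) is the limit of equation (4) of [1] after division by $Nn$. The printed statement needs the following clarifications and one correction.

1. *Scale.* With unit-variance entries, the singular value distribution of $G$ would not converge, although [1] assumes it does. Variance $1/m$ is the scale that produces the printed cubic. At that scale, convergence forces $c_2>0$.
2. *Directions.* We read the independent signal vectors of [1] in the sense of [3]. Some such condition is necessary: if $Q^HU=0$, then $Y=M$ for every $\Theta$.
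3. *Threshold.* Equation (3) applies above the threshold. The other case of (b) is Corollary II.2 of [1].
4. *The cubic.* It is printed for $g(z,x)$, with no condition on the noise, and in that form it is false. Substituting $g=-1/z$ in its left side gives $c_2/z\ne0$. Yet $g(z)=-1/z$ when $X=0$. Also, for every noise, $g(z,0)=-1/z$ at the atom that $\mu_R$ has at zero when $c_2<1$. Part (c) is the corrected statement, and it covers the Wishart case for which [1] uses the cubic.

Deterministic orthonormal directions are also covered when $X$ is bi-unitarily invariant and $P$ is Gaussian or Haar. Take independent Haar matrices $O_1,O_2$, and replace $(P,X,U,V)$ by $(O_1P,O_1XO_2^H,O_1U,O_2V)$. This produces Assumption II.1 without changing $\pi_n$ or any singular value.

For white noise, both projections have closed-form limits.

**Corollary II.1.** *Assume in addition that the noise is white and $c_1>0$. Let $f$ be the appropriate one of*

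$$f_Q(y)=\frac{(1+c_1y)(c_2+y)}{y},\qquad f_G(y)=\frac{1+y}{c_2}\,f_Q(y),$$

*and let $y_*$ minimize $f$ on $(0,\infty)$. Then $\theta_{\rm crit}=y_*^{-1/2}$ and*

$$\rho_i^2=f\big(\min(\theta_i^{-2},y_*)\big).$$

*The threshold is $(c_1/c_2)^{1/4}$ for $Q$, and is strictly larger for $G$.*

The unitary case is Corollary II.1 of [1]. The advantage of unitary projections was observed in [1] and [9].

## III. Proofs

We use two textbook estimates. First, $\|P\|$ is almost surely bounded. For $G$, apply to its real and imaginary parts the bound $\mathbb P(\|\Xi\|>\sqrt n+\sqrt m+t)\le e^{-t^2/2}$, valid for an $n\times m$ matrix $\Xi$ of independent $\mathcal N(0,1)$ entries [13, Theorem II.13].

Second, a standard vector $\xi$ and a deterministic matrix $B$ satisfy

$$\mathbb E|\xi^HB\xi-\operatorname{tr}B|^4\le C_0(\operatorname{tr}BB^H)^2,$$

where $C_0$ depends only on the moment bound [14, Lemma B.26]. Let $\xi\in\mathbb C^p$ and $\eta\in\mathbb C^q$ be standard, with $p,q\in\{m,n,N\}$, and let $\xi,\eta,B$ be independent. Then the errors

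$$\frac{|\xi^HB\xi-\operatorname{tr}B|}{p\,\|B\|}\qquad\text{and}\qquad\frac{|\xi^HB\eta|}{\sqrt{pq}\,\|B\|} \tag{5}$$

have fourth moments $O(n^{-2})$. For the second, apply the estimate to the stacked vector $(\xi,\eta)$. By convexity, the same bound holds for the mean of any number of such errors. By Borel–Cantelli, each such error or mean tends to zero almost surely.

All limits below are almost sure. Fix $\sigma>b$ and set

$$z=\sigma^2,\qquad K=P^HP,\qquad A=MM^H,\qquad T=(z-A)^{-1}.$$

For large $n$, the matrix $T$ is positive definite with bounded norm. An inverse that does not exist, and the ratio $0/0$, are read as zero.

### A. The Traces and the Cubic

Define

$$w_n=\tfrac1n\operatorname{tr}AT,\qquad F_n=\tfrac1n\operatorname{tr}KT,\qquad H_n=\tfrac1N\operatorname{tr}(z-M^HM)^{-1}.$$

The last two are the traces in part (a). With $\gamma=\lim\min(m,N)/n>0$, Assumption II.2 gives

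$$w_n\to w=w(z):=\gamma\int\frac{t^2}{z-t^2}\,d\mu_M(t). \tag{6}$$

The matrices $A$, $M^HM$ and $RS$ have the same nonzero eigenvalues. Summing $z/(z-\lambda)=1+\lambda/(z-\lambda)$ over their spectra gives

$$\frac zm\operatorname{tr}T\to1+\frac w{c_2},\qquad zH_n\to1+c_1w,\qquad -zg(z)=1+w, \tag{7}$$

where $g(z)$ is the Stieltjes transform of the limiting eigenvalue distribution of $RS$. In particular, $H_n\to\varphi_H(\sigma)$. The next lemma gives both the limit of $F_n$ and the cubic.

**Lemma III.1.** *Suppose that $A=\sum_{j=1}^k s_ja_ja_j^H$, with $s_j\ge0$ and $a_j=L\xi_j/\sqrt p$. Here $p\in\{m,n\}$, the norm $\|L\|$ is almost surely bounded, and the $\xi_j\in\mathbb C^p$ are independent standard vectors, independent of $(L,s_1,\dots,s_k)$. Then*

$$\frac1k\sum_{j=1}^k a_j^HTa_j=\Big(1+\frac nk\,w_n\Big)\tau+o(1),\qquad \tau=\frac1p\operatorname{tr}L^HTL.$$

*Proof.* Write $\alpha_j\approx\alpha_j'$ when $\frac1k\sum_j|\alpha_j-\alpha'_j|\to0$. Let $T_j=(z-A+s_ja_ja_j^H)^{-1}$, so that $0\preceq T_j\preceq T$. The resolvent identity $T-T_j=s_jT_ja_ja_j^HT$ gives

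$$Ta_j=\beta_jT_ja_j,\qquad \beta_j=1+s_ja_j^HTa_j. \tag{8}$$

The weights satisfy $1\le\beta_j\le1+\|A\|\|T\|$, and their mean is exactly $1+\frac nk w_n$.

The matrix $L^HT_jL$ is independent of $\xi_j$, and differs from $L^HTL$ by a bounded matrix of rank at most one. Hence (5) gives $a_j^HT_ja_j\approx\tau$. By (8),

$$a_j^HTa_j\approx\beta_j\tau. \tag{9}$$

Now average over $j$. ∎

For $P=G$, diagonalize $S=\sum_{j=1}^n s_jq_jq_j^H$, with $s_1$ the largest eigenvalue, and put $a_j=G^Hq_j$. By rotation invariance, the $\sqrt m\,a_j$ are independent standard Gaussian vectors, independent of $X$. Moreover,

$$A=\sum_js_ja_ja_j^H,\qquad K=\sum_ja_ja_j^H. \tag{10}$$

The lemma with $k=n$, $p=m$ and $L=I$ says that $F_n=(1+w_n)\frac1m\operatorname{tr}T+o(1)$. For $P=Q$, we simply have $K=I$. Thus (7) gives $F_n\to F$, where

$$zF=\begin{cases}(1+w)(1+w/c_2),&P=G,\\ c_2+w,&P=Q.\end{cases} \tag{11}$$

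Section III-C identifies $F$ with $\varphi_F(\sigma)$. Until then, we write $D(\sigma)$ for $zF\varphi_H(\sigma)=(1+c_1w)F$. The function $w(z)$ is nonnegative, continuous and nonincreasing. So (11) shows that $D$ is continuous and decreases strictly to zero.

If the noise is white, apply the lemma again, now to the columns $\xi_j$ of $\sqrt NX$. Here $k=N$, $p=n$, $L=P^H$ and $s_j=n/N$. The left side is $w_n$ and $\tau=F_n$, so

$$w=(1+c_1w)F=D(\sigma). \tag{12}$$

For $P=G$, equations (11) and (12) give $c_2zw=(1+w)(1+c_1w)(c_2+w)$. Substituting $w=-1-zg$ yields

$$c_2(1+zg)-g\,(1-c_1-c_1zg)(c_2-1-zg)=0,$$

which expands to (4).

### B. The Singular Values

Put

$$C=\begin{pmatrix}\sigma I_m&-M\\-M^H&\sigma I_N\end{pmatrix},\qquad W=\begin{pmatrix}P^HU&0\\0&V\end{pmatrix},\qquad J=\begin{pmatrix}0&\Theta\\\Theta&0\end{pmatrix}.$$

The matrix $C-WJW^H$ is $C$ with $M$ replaced by $Y$. It therefore has one negative eigenvalue for each singular value of $Y$ above $\sigma$. For large $n$, the matrix $C$ is positive definite, so $C-WJW^H$ has the same inertia as $I-C^{-1/2}WJW^HC^{-1/2}$. Cyclically permuting a product preserves its nonzero eigenvalues and their multiplicities. Hence

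$$\#\{j:\sigma_j(Y)>\sigma\}=\#\{\text{eigenvalues of }JW^HC^{-1}W\text{ above }1\}. \tag{13}$$

The matrix $C^{-1}$ has bounded norm, and its diagonal blocks are $\sigma T$ and $\sigma(z-M^HM)^{-1}$. The pair $(C,P)$ is independent of $(U,V)$. If $\sqrt nU$ and $\sqrt NV$ are standard, we apply (5) to each of the $4r^2$ entries and obtain

$$W^HC^{-1}W\to\begin{pmatrix}\sigma F\,I_r&0\\0&\sigma\varphi_H(\sigma)I_r\end{pmatrix}.$$

Also $U^HU\to I_r$ and $V^HV\to I_r$ by (5). Gram–Schmidt therefore multiplies $U$ and $V$ on the right by matrices tending to $I_r$, and leaves this limit unchanged.

The eigenvalues on the right of (13) thus converge to $\pm\theta_j\sqrt{D(\sigma)}$, $1\le j\le r$. If $\sigma$ is none of the $\rho_j$, none of these limits equals one. For all large $n$ we then have

$$\#\{j:\sigma_j(Y)>\sigma\}=\#\{j\le r:\theta_j^2D(\sigma)>1\}=\#\{j\le r:\rho_j>\sigma\}.$$

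Use this for a countable dense set of $\sigma>b$. It gives $\limsup\sigma_i(Y)\le\rho_i$ for every $i\le r$, and $\sigma_i(Y)\to\rho_i$ when $\rho_i>b$.

Finally, $Y-M$ has rank at most $r$, so $\sigma_i(Y)\ge\sigma_{i+r}(M)$. The right side tends to $b$, because $\mu_M$ gives positive mass to every neighborhood of $b$. This settles the case $\rho_i=b$.

### C. The Conditional Law

It remains to express $F$ in the form used in [1]. Write $P=OK^{1/2}$ with $O^HO=I_m$. Then $R=OKO^H$ and $R^{1/2}SR^{1/2}=OAO^H$, so

$$\int h_1(x)h_2(\lambda)\,d\pi_n=\tfrac1n\operatorname{tr}h_1(K)h_2(A)\qquad\text{if }h_1(0)h_2(0)=0. \tag{14}$$

In particular, $F_n=\int x(z-\lambda)^{-1}d\pi_n$. Thus $F=\varphi_F(\sigma)$ as soon as $\pi_n\to\pi$. The statement in [1] takes the existence of this limit for granted. We now prove it and compute the limit.

Put $\kappa=w/F$, and let $Z=(I+tK)^{-1}$ for a fixed $t\ge0$. We claim that

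$$\tfrac1n\operatorname{tr}(A-\kappa K)ZT\to0. \tag{15}$$

For $P=Q$, the left side is $(w_n-\kappa F_n)/(1+t)$, which tends to zero.

For $P=G$, use the vectors in (10) and set $Z_j=(I+tK-ta_ja_j^H)^{-1}$. The Sherman–Morrison formula and (8) give

$$a_j^HZTa_j=\beta_j\,\frac{a_j^HZ_jT_ja_j}{1+t\,a_j^HZ_ja_j}\approx\beta_j\tau',\qquad \tau'=\frac{\operatorname{tr}ZT}{m+t\operatorname{tr}Z}.$$

The approximation follows from (5). Indeed, $Z_j$ and $Z_jT_j$ are independent of $a_j$, they differ from $Z$ and $ZT$ by bounded matrices of rank at most two, and the denominators are at least one.

Since $\tau=\frac1m\operatorname{tr}T\ge1/z$, comparison with (9) gives $a_j^HZTa_j\approx(\tau'/\tau)\,a_j^HTa_j$, with $\tau'/\tau$ bounded. The $s_j$ are bounded too, because $s_1\|a_1\|^2\le\|A\|$ and $\|a_1\|\to1$. Multiply by $s_j-\kappa$ and average. The left side of (15) is then $(\tau'/\tau)(w_n-\kappa F_n)+o(1)$, which proves the claim.

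Fix an outcome on which (15) holds for all rational $t\ge0$ and rational $z>b^2$. The $\pi_n$ have uniformly bounded supports, so every subsequence has a weak limit point $\pi$. Its first marginal is $\mu_R$, and its second is supported in $[0,b^2]$. By (14) and (15),

$$0=\int\frac{\lambda-\kappa x}{(1+tx)(z-\lambda)}\,d\pi=\int\frac{(\kappa x-z)\,g(z,x)-1}{1+tx}\,d\mu_R(x).$$

Expanding at $t=0$ shows that the last numerator is orthogonal to every polynomial. It is bounded and $\mu_R$ has compact support, so it vanishes almost everywhere. Therefore

$$g(z,x)=\frac1{\kappa(z)\,x-z}\qquad\text{for }\mu_R\text{-almost every }x. \tag{16}$$

This holds for rational $z>b^2$, and by continuity for all $z>b^2$. These values determine the conditional laws. All limit points are thus the same non-random law, which completes (a) and (b).

For white noise, (12) and (7) give $\kappa=1+c_1w=1-c_1-c_1zg(z)$. Together with (16), this completes (c) and the proof of Theorem II.1. ∎

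### D. Closed Forms and Comparison of the Projections

We prove Corollary II.1. By (11) and (12), we have $D(\sqrt z)=w(z)$ and $z=f(w(z))$. Hence $\rho_i^2=f(\theta_i^{-2})$ above the threshold.

Let $y_0=D(b^+)$. The function $f$ is strictly convex and tends to infinity at both ends of $(0,\infty)$. It decreases on $(0,y_0)$, where it is the inverse of $w$. Thus $y_0\le y_*$ and $b^2=f(y_0)>0$.

Suppose that $y_0<y_*$. Then $f'(y_0)\ne0$, so the local inverse of $f$ continues $w$ analytically across $b^2$, with real values on the real axis. Stieltjes inversion applied to (6) shows that $\mu_M$ has no mass near $b$, a contradiction. So $y_0=y_*$, which gives both the threshold and the limit below it.

The minimizer of $f_Q$ is $\sqrt{c_2/c_1}$. At that point $f_G'=f_Q/c_2>0$. The minimizer of $f_G$ is therefore smaller, and its threshold is larger. ∎

## IV. Conclusion

Under Assumptions II.1 and II.2, the singular value limits of [1] follow from the exact count (13) and the averaged identity in Lemma III.1. Applied to a Gaussian projection, that identity accounts for the dependence between the compressed signal and the compressed noise. Applied to white noise, it gives $D=w$, from which the cubic and the closed-form limits follow.
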